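# Unconditional Arithmetic Lower Bounds for Exact Decentralized Control of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether exact finite-horizon planning for distributed agents can be converted into planning for one agent. The usual evidence that it cannot rests on the conjecture PSPACE ≠ NEXP. We prove unconditional results in two arithmetic models, where probabilities and rewards have unrestricted precision. First, no polynomial-time reduction using the four arithmetic operations and comparisons takes two-agent decentralized MDPs to POMDPs, even if it is adaptive, randomized, and nonuniform. Second, every dynamic program built from maxima, sums, products, and nonnegative integer constants needs doubly exponentially many operations to compute their optimal values. Finally, on a fixed network whose links relay all observations, both lower bounds hold for decentralized POMDPs exactly when the network is not strongly connected. The proofs rest on a small decentralized problem whose value, as a function of one reward parameter, has doubly exponentially many linear pieces.

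## 1 Introduction

Robots that share a task, or transmitters that share a channel, must often act without knowing what the others have seen. A planner for such a team would like to use the methods developed for a single agent. The natural approach is to rewrite the team's problem as a partially observable Markov decision process (POMDP) and solve that by dynamic programming. General rewritings exist, but all of them are very large. We study whether they have to be.

We work with the decentralized POMDP (DEC-POMDP) and with its jointly observable special case, the DEC-MDP. Bernstein, Zilberstein, and Immerman (2000) proved the finite-horizon problems NEXP-complete for two and three agents, respectively. They read this as evidence for two claims: that a decentralized problem is not a POMDP "in disguise," and that solving it exactly takes doubly exponential time. As statements about Turing machines, the first claim is equivalent to PSPACE ≠ NEXP, and the second implies EXP ≠ NEXP.

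Later work extended the hardness to two-agent DEC-MDPs (Bernstein et al., 2002), to approximation (Rabinovich et al., 2003), and to models with communication (Goldman & Zilberstein, 2004). The resulting separations from POMDPs remain conditional. On the constructive side, Nayyar et al. (2013) and Dibangoye et al. (2016) give centralized reformulations whose actions are entire decision rules. Without shared information there are doubly exponentially many such actions. We know of no earlier unconditional result that excludes a polynomial-time arithmetic reformulation.

We prove both claims in arithmetic models of computation. Let $T$ be the horizon.

1. Suppose a reduction solves two-agent DEC-MDPs with $O(T)$ states using $r$ parallel rounds, total size $p$, and calls to a POMDP solver with horizons at most $H$. Then $r^2H^2\log p=\Omega(2^T)$. Thus the reduction is exponentially long, or its POMDPs have exponential horizons, or it is doubly exponentially large.
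2. Every $(\max,+,\times)$ circuit with nonnegative integer constants for these problems has size $2^{2^{\Omega(T)}}$, whatever its depth. Polynomial size suffices for MDPs, and singly exponential size suffices for POMDPs.
3. On a fixed communication graph, DEC-POMDPs have a polynomial-time arithmetic reduction to POMDPs if and only if the graph is strongly connected. The same condition determines whether their circuits are singly or doubly exponential.

Our method comes from algebraic complexity. Lower bounds by counting regions go back to work such as Ben-Or (1983) and, for parallel computation, Montaña and Pardo (1993). Cucker (1992) separated parallel from sequential time over the reals. The closest precedent is Mulmuley (1999), who used the parametric constructions of Carstensen (1983) to show that maximum flow has no fast parallel algorithm without bit operations. Hrubeš and Yehudayoff (2021) use related counts against monotone formulas. Our contribution is to show that decentralization raises the parametric complexity of planning by a full exponential, and to derive the three results from this.

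The restrictions matter. Our bounds concern exact solutions, rounding and bit access are not unit-cost operations, and the hard inputs have exponentially many digits. We do not settle the corresponding questions for Turing machines.

## 2 Centralized Models

A POMDP has finite sets $S$, $A$, and $\Omega$ of states, actions, and observations, and a start state $s_0$. It is specified by tables of transition probabilities $P(s'|s,a)$, observation probabilities $O(o|a,s')$, and rewards $R(s,a)$. With horizon $H\ge1$, the agent acts at times $0,\dots,H$ on the basis of its observations so far. The *value* is the largest expected total reward. An MDP is the case in which the state is observed.

For an action-observation history $h$, let $\pi_h(s)$ be the probability, given the actions in $h$, of receiving the observations in $h$ and arriving in $s$. For the empty history, $\pi$ is the indicator of $s_0$. The value is $U(\emptyset)$, where

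$$
\begin{aligned}
\pi_{hao}(s')&=O(o|a,s')\sum_s\pi_h(s)P(s'|s,a),\\
U(h)&=\max_a\Big[\sum_s\pi_h(s)R(s,a)+\sum_oU(hao)\Big],
\end{aligned}\tag{1}
$$

and $U=0$ on histories of length $H+1$.

Suppose the rewards are affine functions of a parameter $\lambda$. Then each $U(h)$ is convex and piecewise linear in $\lambda$. A sum or maximum of such functions has at most as many pieces as its arguments have together. The value therefore has at most $|A|(|A||\Omega|)^H$ pieces, regardless of the number of states. We will see that decentralized problems obey no such bound.

## 3 Decentralized Models

In a DEC-POMDP with $m$ agents, the action and observation sets are products $A=A^1\times\dots\times A^m$ and $\Omega=\Omega^1\times\dots\times\Omega^m$. Agent $i$ sees only the $i$th component of each observation, and its policy maps its own observation histories to $A^i$. The value is the largest expected total reward over tuples of policies. Deterministic policies suffice. A DEC-MDP is a DEC-POMDP in which the current observation tuple determines the current state.

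The decision problem asks whether the value for horizon $T$ is at least a given number $K$. Horizons are written in unary. All of our hard instances also satisfy the customary restriction $T<|S|$.

We may add a directed *communication graph* $G$ on the agents. At each step, an agent forwards every observation it knows along its outgoing edges. Thus at time $t$, agent $j$ knows the observations of agent $i$ up to time $t-\mathrm{dist}_G(i,j)$, and its policy may use them. If there is no path from $i$ to $j$, it receives none of them. The graph without edges gives the ordinary DEC-POMDP.

## 4 Complexity Results

We first describe the two models of computation. Both are nonuniform: a different procedure may be used for each horizon and each choice of table dimensions.

An *arithmetic reduction* starts with the table entries and $K$, and runs for at most $r\ge1$ rounds. In each round it executes a batch of instructions on numbers from earlier rounds. An instruction does one of the following:

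- It introduces an arbitrary real constant.
- It adds, subtracts, multiplies, or divides two numbers.
- It assembles numbers into a POMDP of horizon at most $H$, and obtains the value and an optimal policy. Ties in (1) are broken by a fixed order of the actions.

The next batch, and the final answer, may depend in any way on the signs of all numbers and on the policies obtained so far. The *size* $p\ge2$ bounds the total count of numbers, including the inputs, and the size of each POMDP's tables. A randomized reduction is a probability distribution over such procedures.

This model includes sequential reductions on a real RAM without rounding (Blum et al., 1989). If such a reduction takes polynomial time, then $r$, $H$, and $p$ are all polynomial. The model also permits exponentially many operations in one round.

A *dynamic programming circuit* is an acyclic circuit with binary gates $\max$, $+$, and $\times$. Its inputs are table entries and nonnegative integer constants, and its size is its number of nodes. It must output the value of every instance of the given class and dimensions that has nonnegative rewards. Value iteration, recursion (1), and exhaustive backup of joint policy trees are all such circuits.

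Our hard instances use a product distribution $\mu=\mu_1\times\dots\times\mu_n$ on strings in $\{0,\dots,q-1\}^n$, where $q\ge2$. Let

$$B=\{\mu(X):X\subseteq\{0,\dots,q-1\}^n\}.$$

Call $\mu$ *separating* if different sets have different probabilities, so that $|B|=2^{q^n}$.

For an example, take $\mu_k(d)$ proportional to $2^{dq^{k-1}}$. Reading a string $x$ as an integer in base $q$, we get $\mu(x)=2^x/(2^{q^n}-1)$, which is separating.

Extreme probabilities are not needed, however. The functions $(\mu_1,\dots,\mu_n)\mapsto\mu(x)$ are linearly independent, as one sees by evaluating them at point masses. Each coincidence $\mu(X)=\mu(X')$ with $X\ne X'$ is therefore a nontrivial polynomial equation. Hence almost every product distribution is separating, and rational ones exist arbitrarily close to the uniform distribution.

**Theorem 1** *Let $\mu$ be separating. There are families $M_\lambda$, $0\le\lambda\le1$, of each of the following kinds:*

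*(a) two-agent DEC-MDPs with $4q^2n+1$ states, two actions per agent, rewards in $[0,3]$, and horizon $n$;*

*(b) for $q=2$, two-agent DEC-POMDPs with $O(n^2)$ states, two actions per agent, and horizon $2n$, in which agent one immediately sees everything that agent two sees.*

*In each family only the rewards depend on $\lambda$, and they are nonnegative and affine in $\lambda$. For some affine function $\ell$, the value is*

$$V(\lambda)=\ell(\lambda)+\max_{b\in B}\,(2\lambda b-b^2)=\ell(\lambda)+\lambda^2-\min_{b\in B}\,(\lambda-b)^2.\tag{2}$$

*In particular, $V$ has $2^{q^n}$ linear pieces.*

**Proof.** The idea is that a policy selects a set of strings, and thereby a number $b\in B$. Applying the policy to two independent strings produces the term $b^2$. A consistency check, of the kind used in multi-prover proofs (Fortnow et al., 1994), makes it optimal to use the same set both times.

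(a) Apart from $s_0$, the states are tuples $(t,c,i,u,v)$, where $1\le t\le n$, the components $c$ and $i$ are bits, and $u$ and $v$ are digits. The first transition chooses $c$ and $i$ uniformly and independently, and they never change. The transition into time $t$ draws $u$ from $\mu_t$. It sets $v=u$ if $c=0$, and draws $v$ independently from $\mu_t$ if $c=1$. States with $t=n$ are absorbing. Actions do not affect transitions.

Agent one observes $(t,c,u,v)$. Agent two observes $(i,u)$ if $i=0$ and $(i,v)$ if $i=1$. We give $s_0$ an observation of its own. The two observations determine the state, so this is a DEC-MDP.

Reward is paid only at time $n$. If the agents then choose bits $\alpha$ and $\beta$, it is

$$2\,[\alpha\oplus\beta=ci]+\lambda\beta+(1-\lambda)(1-\beta),$$

where brackets denote an indicator. The bracketed condition is that of the CHSH game (Clauser et al., 1969).

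Let $x$ and $y$ be the strings of digits $u$ and $v$. Agent two's final action is $f_0(x)$ when $i=0$ and $f_1(y)$ when $i=1$, for some Boolean functions $f_0$ and $f_1$. Put

$$b_i=\mu(f_i=1),\qquad \Delta=\mu(f_0\ne f_1).$$

Agent one knows $c$, $x$, and $y$, and given these, $i$ is uniform. If $c=0$, its best response meets the condition with probability $1$ when $f_0(x)=f_1(x)$, and with probability $1/2$ otherwise. If $c=1$, the probability is $1$ when $f_0(x)\ne f_1(y)$, and $1/2$ otherwise. The first term of the reward thus has expectation

$$\Big(1-\frac\Delta2\Big)+\frac{1+b_0+b_1-2b_0b_1}{2}.$$

Since $E[\beta]=(b_0+b_1)/2$, the total expected reward is

$$\frac52-\lambda+\frac12\sum_{i=0,1}(2\lambda b_i-b_i^2)-\frac{\Delta-(b_0-b_1)^2}{2}.\tag{3}$$

We have $\Delta\ge|b_0-b_1|\ge(b_0-b_1)^2$, with equality throughout when $f_0=f_1$. This proves (2) with $\ell(\lambda)=5/2-\lambda$.

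(b) The first transition chooses a uniform index $k\in\{1,\dots,n\}$, which neither agent sees. At times $1,\dots,n$, the digits of a string $x\sim\mu$ are shown to agent one alone. Its action $\alpha$ at time $n$ is stored. At times $n+1,\dots,2n$, the digits of an independent string $y\sim\mu$ are shown to both agents. The state records the time, $k$, the latest digit, and the bits $\alpha$, $x_k$, and $y_k$ once they are available. This takes $O(n^2)$ states.

At time $2n$, agent two chooses a bit $\beta$, and agent one announces "equal" or "different." Let $L=2/\min_x\mu(x)^2$. The only reward is paid at this step, and it is

$$L+1+2\lambda\beta-\alpha\beta+\begin{cases}L\,(2n[x_k\ne y_k]-1)&\text{after “different,”}\\-L\,[\alpha\ne\beta]&\text{after “equal.”}\end{cases}$$

This is nonnegative. Write $\alpha=f(x)$ and $\beta=g(y)$.

Given $x$ and $y$, announcing "different" contributes $L(2d-1)$ in expectation, where $d$ is their Hamming distance. If $x\ne y$, this is positive, so that announcement is optimal and its contribution does not depend on $f$ or $g$. If $x=y$, the best contribution is $-L[f(x)\ne g(x)]$. For a constant $C$, the expected reward with optimal announcements is therefore

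$$C+2\lambda\,\mu(g=1)-\mu(f=1)\,\mu(g=1)-L\sum_x\mu(x)^2[f(x)\ne g(x)].$$

If $f\ne g$, replacing $f$ by $g$ gains at least $2$ in the last term and loses at most $1$ in the product. Hence $f=g$ at an optimum, and (2) holds with $\ell=C$.

In both cases, the line indexed by $b$ is the unique maximum in (2) at $\lambda=b$. Every element of $B$ thus contributes a piece. □

Together with the bound in Section 2, Theorem 1 already excludes small reformulations that transform the rewards linearly. We now treat general reductions.

**Theorem 2** *Take either family of Theorem 1, with $\mu$ rational. Suppose a randomized arithmetic reduction decides whether $V(\lambda)\ge K$, with success probability at least $2/3$ for all rational $\lambda\in[0,1]$ and rational $K$. Then*

$$r^2H^2\log p=\Omega(q^n).$$

*In particular, there is no polynomial-time arithmetic reduction from two-agent DEC-MDPs to finite-horizon POMDPs.*

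**Proof.** Call the elements of $B$, and the midpoints between neighboring elements, *test points*. At a test point $\lambda$, take $K=\ell(\lambda)+\lambda^2$. By (2), the correct answers alternate between yes and no. We show that a small reduction cannot change its answer this often.

A *block* is a set of consecutive test points. Given $k$ polynomials of degree at most $D$, we can cut a block into at most $2kD+1$ blocks on which they all have constant sign.

Fix a deterministic reduction, and put $D_j=2(2H+p+1)^j$. After round $j$ we maintain a partition into blocks such that, on each block:

1. The reduction has executed the same instructions and received the same policies.
2. Its numbers are rational functions of $\lambda$ with a common denominator $Q$, which is nonzero on the block.
3. The numerators and $Q$ have degree at most $D_j$ and constant sign.

The inputs are polynomials of degree at most two, so at most $4p+1$ blocks are needed initially.

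Consider round $j+1$ on one block. Its instructions are the same throughout the block. We handle the POMDP calls by working through (1) from the longest histories to the shortest.

Suppose the chosen maximizing action has been made constant at every history longer than $t$. At a history of length $t$, each expression being maximized is then a fixed polynomial of degree at most $2H+1$ in the POMDP's entries. It is therefore a polynomial in $\lambda$ of degree at most $(2H+1)D_j$, divided by $Q^{2H+1}$.

There are at most $p$ calls, $p^{2H}$ histories of length $t$ per call, and $p^2$ pairs of actions. Fixing the signs of at most $p^{2H+3}$ differences thus fixes all the choices at length $t$. After $H+1$ such refinements, each call returns a fixed policy and a value of the form just described.

As the new common denominator, take $Q^{2H+1}$ times the numerators of all divisors used in this round. Over this denominator, all old and new numbers have degree at most $D_{j+1}$. One more refinement, by at most $p+1$ polynomials, fixes the signs and restores the three properties.

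The final number of blocks is at most

$$(4p+1)\big(2p^{2H+3}D_r+1\big)^{r(H+2)}=2^{O(r^2H^2\log p)}.\tag{4}$$

The reduction's answer is constant on each block. Within a block, its correct answers therefore outnumber its errors by at most one.

There are $2|B|-1$ test points. By averaging, some deterministic member of the randomized reduction is correct on at least two thirds of them. It must have at least $(2|B|-1)/3$ blocks. Comparing this with (4) proves the theorem. □

For example, if $q=2$ and both $r$ and $H$ are at most $2^{n/5}$, then $p\ge2^{\Omega(2^{n/5})}$.

The same bound holds for finding one optimal action. In family (a), take $\mu(x)=2^x/Z$ with $Z=2^{q^n}-1$, and let $\lambda=j/Z$. By (3), every optimal policy has $b_0=j/Z$. Agent two's final action after seeing $i=0$ and the all-zero string is then the parity of $j$. These answers also alternate, so the proof applies.

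Theorem 2 still allows a singly exponential number of operations if they are performed one after another. For dynamic programming circuits we can exclude this as well.

**Theorem 3** *Every dynamic programming circuit for two-agent DEC-MDPs with horizon $n$, $16n+2$ states, two actions per agent, and $8n+2$ observations per agent has size $2^{2^{\Omega(n)}}$.*

The proof passes through a simpler kind of circuit. A *linear circuit* has affine functions of $\lambda$ at its leaves. Each gate takes the maximum of two nodes, adds two nodes, or multiplies one node by a positive constant. We give each node a *weight*. A leaf has weight $1$, a sum has the sum of its children's weights, and any other gate has the largest weight among its children.

The first lemma shows that a correct dynamic program has only singly exponential weight. It adapts the extraction of lowest-order terms used by Jerrum and Snir (1982).

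**Lemma 1** *Take either family of Theorem 1, with state set $S$ and horizon $T$. Enlarge its dimensions by one state and by one observation per agent. If a dynamic programming circuit of size $N$ is correct for these dimensions, then $V(\lambda)$ has a linear circuit of size at most $N$ and weight at most $|S|^T$. For family (a), correctness on DEC-MDPs suffices.*

**Proof.** In both families, the state records the time, observations are functions of the state, and reward is paid only at time $T$. Introduce a positive variable $\theta_e$ for each nonzero transition entry, and a positive variable $\rho_e$ for each reward entry at time $T$.

For small $\varepsilon>0$, form an instance with transition entries $\varepsilon\theta_e$ and final rewards $\rho_e$. Send all remaining probability to a new absorbing state, which has reward zero and an observation of its own. In case (a), this is again a DEC-MDP.

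The value of this instance is $\varepsilon^TF(\theta,\rho)$. Here $F$ is a maximum, over joint policies, of a sum over at most $|S|^T$ state sequences. Each term is a product of $T$ variables $\theta_e$ and one variable $\rho_e$. In particular,

$$F(\mathbf 1,\mathbf 1)\le|S|^T.$$

Feed this instance to the circuit, and eliminate the nodes that are identically zero. As $\varepsilon\to0$, each remaining node has the form $\varepsilon^k(g(\theta,\rho)+o(1))$, where $g>0$ and the integer $k\ge0$ does not depend on $\theta$ or $\rho$. The leading coefficients $g$ are computed as follows:

- An input gives $\theta_e$, $\rho_e$, or a positive integer. In particular, a probability of entering the new state gives $1$.
- A product multiplies the coefficients of its children.
- A sum or maximum applies the same operation to the coefficients if its children have equal exponents. Otherwise it keeps the child with the smaller exponent.

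We obtain a circuit for $F$ of size at most $N$.

Repeat this construction with $\rho$ replaced by $\eta\rho$ and $\eta\to0$. Every node is now homogeneous in $\rho$, and the children of a sum or maximum have equal degrees. The output has degree one, so all nodes on which it depends have degree zero or one. A product of degree one has exactly one child of degree one, and its other child depends only on $\theta$.

For fixed $\theta$, the nodes of degree one therefore form a linear circuit with leaves $\rho_e$. Their weights do not depend on $\theta$. At $\theta=\rho=\mathbf 1$, every node has value at least $1$. By induction, the weight of each node of degree one is at most its value there. The output thus has weight at most $|S|^T$.

Finally, substitute the transition probabilities and rewards of $M_\lambda$ for $\theta$ and $\rho$. Zero rewards are allowed by continuity. The output becomes $V(\lambda)$. □

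The second lemma bounds the number of pieces in terms of size and weight. Its proof combines grouping by weight, as in circuit depth reduction (Hyafil, 1979), with path doubling, as in Gusfield (1980) and Lueker et al. (1990).

**Lemma 2** *A linear circuit of size $N\ge2$ and output weight $W$ computes a function with at most $2^{O(\log^3N\,\cdot\,\log 2W)}$ pieces.*

**Proof.** Discard the nodes on which the output does not depend. Say that a node has *level* $j$ if its weight lies in $[2^j,2^{j+1})$. Children never have higher levels than their parents, and a sum has at most one child at its own level.

Let $I$ be an interval on which all nodes below level $j$ are affine. We cut $I$ into $2^{O(\log^3N)}$ intervals, counting single points as intervals, on which the nodes of level $j$ are also affine. There are at most $\log_2 2W$ levels, so this suffices.

Form a graph on the nodes of level $j$ and one terminal of value zero. On $I$, the value of each nonterminal $u$ is a maximum, over at most two arcs $u\to v$, of expressions

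$$\psi(\lambda)+\gamma\cdot\mathrm{value}(v),$$

where $\psi$ is affine and $\gamma$ is a positive constant. For a sum, the children at lower levels are absorbed into $\psi$. An alternative that is entirely affine becomes an arc to the terminal. Give the terminal a loop with $\psi=0$ and $\gamma=1$.

Each walk composes to a map $z\mapsto\psi(\lambda)+\gamma z$. Let $\phi^k_{uv}(\lambda,z)$ be the maximum of these maps over the walks of length $2^k$ from $u$ to $v$. We omit pairs with no such walk. Since the maps are increasing in $z$,

$$\phi^{k+1}_{uv}(\lambda,z)=\max_w\ \phi^k_{uw}\big(\lambda,\phi^k_{wv}(\lambda,z)\big).\tag{5}$$

Put $\kappa=\lceil\log_2N\rceil$. The value of $u$ is $\phi^\kappa_{uv}(\lambda,0)$, where $v$ is the terminal.

For fixed $\lambda$, each $\phi^k_{uv}$ is increasing, convex, and piecewise linear in $z$. Composing two such functions at most adds their numbers of pieces, and so does taking a maximum. By (5), for all $k\le\kappa$ the number of pieces in $z$ is at most

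$$J=2(2N+2)^\kappa=2^{O(\log^2N)}.$$

We now partition $I$ by induction on $k$. On each part, every $\phi^k_{uv}$ will be given, for all $z$, by a fixed list of at most $J$ walks. This is immediate for $k=0$.

On one part of the $k$th partition, (5) gives at most $(N+1)J^2$ candidate walks for $\phi^{k+1}_{uv}$. These are lines in $z$ with constant slopes and with intercepts affine in $\lambda$. Two kinds of comparisons determine which lines are pieces of the upper envelope:

- For two parallel lines, which is higher? Identical lines are resolved by a fixed order.
- For three lines of distinct slopes, does the line of middle slope pass strictly above the crossing of the other two?

Each comparison is the sign of an affine function of $\lambda$. Over all pairs $u,v$, there are $(NJ)^{O(1)}$ comparisons. Cutting at their zeros fixes every envelope, and each envelope has at most $J$ lines.

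Each step thus multiplies the number of parts by $2^{O(\log^2N)}$, and there are $\kappa$ steps. At the end, set $z=0$ and cut at the at most $NJ^2$ crossings within the lists that lead to the terminal. Every node of level $j$ is now affine on every part. □

**Proof of Theorem 3.** Apply Lemma 1 to family (a) with $q=2$, padding agent two's observation set as needed. By Theorem 1 and Lemma 2, a circuit of size $N$ satisfies

$$2^n=O\big(\log^3N\cdot n\log(16n+1)\big).$$

Hence $\log N\ge2^{n/3-O(\log n)}$. □

A circuit performs the same operations on every input. A circuit that is correct at all precisions therefore pays this cost even on tables with short entries.

Our last theorem determines which communication graphs remove both obstacles.

**Theorem 4** *Fix a communication graph $G$ on $m$ agents, and consider finite-horizon DEC-POMDPs on $G$.*

*(a) If $G$ is strongly connected, there is a polynomial-time arithmetic reduction to a single POMDP, and there are dynamic programming circuits of singly exponential size.*

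*(b) Otherwise, for even horizons $T$ and $O(T^2)$ states, every arithmetic reduction with success probability at least $2/3$ has $r^2H^2\log p=\Omega(2^{T/2})$. Every dynamic programming circuit has size $2^{2^{\Omega(T)}}$.*

**Proof.** (a) We use the coordinator of Nayyar et al. (2013), and let it specify its decision rules one entry at a time, as in the search of Koops et al. (2023).

At time $t$, all agents know the observation tuples up to time $t-m$. An agent's remaining knowledge consists of specified components of the last $m$ tuples. Call this its *private view*, padding with blanks at the start. List all pairs $(j,w)$, where $j$ is an agent and $w$ is a possible private view of $j$. The list has length at most $m(|\Omega|+1)^m$.

The POMDP's state holds the original state, the last $m+1$ observation tuples, an action tuple under construction, and a position in the list. To simulate one step, the coordinator goes through the list and names an action for agent $j$ at each pair $(j,w)$. The action is recorded exactly when $w$ is the true private view of $j$. During this pass the coordinator receives no information and no reward.

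After the pass, the original reward is paid and the original transition takes place. The coordinator then observes the tuple that has just become $m$ steps old.

A deterministic coordinator policy assigns an action to each agent for every common history and private view. These assignments are exactly the joint policies on $G$, and corresponding policies have equal expected rewards.

For fixed $m$, the POMDP has polynomial size and horizon. Each of its entries is $0$, $1$, an original reward, or the product of a transition probability and an observation probability. This gives the reduction, and applying (1) gives the circuits.

(b) Number the agents so that there is no path from agent one to agent two. Give these two agents the problem of Theorem 1(b) with $n=T/2$, and give every other agent one action and one observation.

Agent two receives no informative messages. Agent one already sees everything that could be sent to it. The graph therefore leaves the value unchanged. The same is true of the instances built in Lemma 1, since no reward is earned after entering the added state.

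The first bound follows from Theorem 2. Lemmas 1 and 2 give $2^n=O(\log^3N\cdot n\log 2n)$, which proves the second. □

Without communication, the construction in (a) still works if private views are whole local histories and the coordinator observes nothing. It gives one POMDP with horizon $|\Omega|^{O(T)}$. Taking $q=n$ in Theorem 1(a) gives $|\Omega|=n^{O(1)}$, so Theorem 2 yields $r^2H^2\log p\ge|\Omega|^{\Omega(T)}$. On these instances, the lower bound is therefore tight up to the constant in the exponent.

## 5 Discussion

Along a line of reward functions, a POMDP's value has at most singly exponentially many pieces. A two-agent DEC-MDP's value can have doubly exponentially many, even when one agent sees all of the state except one fixed bit. This geometric difference yields the separation between centralized and decentralized control in both of our models, with no complexity assumption.

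For algorithm design, the results explain the size of existing reformulations. One can keep the horizon and use doubly exponentially many actions, or keep the action set small and use an exponential horizon. An exact arithmetic reformulation with few rounds cannot avoid both a doubly exponential size and an exponential horizon. One-way sharing, as in the hierarchical models of Peralez et al. (2024), does not remove this obstacle for DEC-POMDPs. On a fixed network, it disappears exactly when everyone's observations eventually reach everyone else.

Some limitations are inherent in nonuniform models. If the entries have polynomially many digits, a reduction can read them by comparisons and look up the answer. The same observation applies to approximation with bounded rewards and polynomially many digits of accuracy. Our use of exact solutions and long inputs is therefore necessary.

Other questions remain open. Theorem 3 does not cover fractional constants, division, or data-dependent pruning. For algorithms that use these over many sequential steps, including heuristic search, we obtain only the singly exponential bound of Theorem 2. A natural next step is to extend Theorem 3 to arbitrary positive constants.
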